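# CAUSAL ABSTRACTION OF LINEAR SYSTEMS: EXACT CONDITIONS WITH BRANCHING AND FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal abstraction aggregates the variables of a structural causal model (SCM) without distorting the effects of interventions. We ask when a graph and a partition of its nodes guarantee that a linear SCM has an exact abstraction, whatever its weights. The existing guarantee needs the All-In condition, at most one child per cluster, and an acyclic cluster graph. We replace the last two hypotheses by a strictly weaker graphical condition, *No-Conflict*, which permits branching and feedback. Under it, every non-negative model with spectral radius below one has an abstraction with positive aggregation weights. The condition is exact in two senses. On every graph, it holds if and only if these abstractions always form a manifold of the expected dimension with the homology of a point. For a class of cluster graphs that includes polytrees, one-child graphs and graphs without sinks, it holds if and only if a positive abstraction always exists. It also excludes spurious stationary points from a least-squares learning objective. Finally, guaranteed existence on arbitrary graphs is both NP-hard and coNP-hard to decide, so no efficiently checkable obstruction characterizes it unless NP = coNP.

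## 1 INTRODUCTION

Large causal models are easier to use once their variables are grouped into a few aggregates. Causal abstraction (CA) requires that an intervention give the same result whether we aggregate before or after performing it (Rubenstein et al., 2017; Beckers & Halpern, 2019). For linear SCMs this imposes polynomial equations on the aggregation weights, and for many partitions these have no solution. It is therefore useful to recognize from the graph alone which partitions will work.

Anonymous (2026, Theorem 8) prove that a faithful linear SCM has an exact abstraction along any partition that satisfies their All-In and One-Child conditions and has an acyclic cluster graph. They ask for tighter conditions that remain suitable for learning. Their application to input-output economics shows the need. The guarantee is lost as soon as one macro-sector supplies two others, or two macro-sectors supply each other.

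We work mainly with the class of cyclic models they introduce: non-negative weights with spectral radius below one. Our contributions are as follows.

1. We prove that All-In and a new *No-Conflict* condition guarantee a positive abstraction for **every** such model, with no genericity or faithfulness assumption. We determine the dimension and homology of the set of abstractions, and prove a converse on all graphs (Theorem 3).
2. We show that the two conditions are **necessary and sufficient for guaranteed existence** on a class of cluster graphs much larger than the one previously covered (Theorem 4). This settles the One-Child case with feedback, and the case of irreducible input-output models (Corollary 5). We also extend the earlier theorem for generic weights of either sign (Corollary 6).
3. We give a learning objective with no spurious stationary points, a polynomial-time sufficient test, and hardness results that limit any further characterization (Section 4).

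Section 2 fixes definitions, Section 3 states the graphical results, and Section 4 treats computation.

### 1.1 Related Work

Massidda et al. (2024) characterize linear abstractions of acyclic SCMs by block equations and derive necessary graphical conditions, of which All-In is a special case. Massidda et al. (2026) use these necessary conditions to complete partially specified abstractions. Madaleno et al. (2026) learn acyclic coarsenings of cyclic linear models from data. The closest work is Anonymous (2026), whose theorem is the only graphical guarantee of existence that we know of.

Our equations form a parametrized polynomial system in positive unknowns. Lemma 2 specializes the reduction of such systems to a coefficient polytope by Müller & Regensburger (2023), a form of Gale duality. Deshpande & Müller (2026) characterize when there is a unique nondegenerate solution on that polytope for all parameters, and list existence alone as an unaddressed problem. Bihan et al. (2019) and Bihan (2026) obtain existence for square systems from topological degree. Our systems have a special form, but their solution sets may be positive-dimensional and non-compact, and we use a different argument. Testing Euler characteristics on half-spaces is an idea taken from Euler calculus (Schapira, 1995). For generic dense complex matrices, Muller et al. (2023) compute the dimension and degree of analogous collinearity systems.

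Two special cases have classical counterparts. When the cluster graph is a polytree, the problem concerns sign patterns that force a positive null vector (Lee & Shader, 1998). When it is one directed cycle, the problem concerns positive eigenvectors of reducible matrices (Berman & Plemmons, 1994). No-Conflict covers both, as well as cluster graphs that are neither.

## 2 BACKGROUND

**Notation.** Let $\mathcal G$ be a directed graph on $\{1,\dots,p\}$, with cycles and loops allowed. A partition $\pi$ has clusters $\pi(1),\dots,\pi(k)$ of sizes $n_i$. We use $r,q$ for nodes and $i,j$ for clusters. An edge is *internal* if its ends share a cluster and is a *cross edge* otherwise. For $i\ne j$, the *block* $(i,j)$ is the set of edges from $\pi(i)$ to $\pi(j)$. The *cluster graph* $\mathcal G_\pi$ has an edge $i\to j$ for each non-empty block, and $c_i$ is the number of children of $i$. Inequalities, logarithms and exponentials of vectors are entrywise.

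A linear SCM with graph $\mathcal G$ is a system $\mathbf X=\mathbf A^T\mathbf X+\mathbf U$ with $a_{rq}\ne0$ exactly when $r\to q$. We write $\mathbf A_{ij}$ for the submatrix on $\pi(i)\times\pi(j)$. A matrix $\mathbf T\in\mathbb R^{p\times k}$ is *aligned* with $\pi$ if column $i$ has support exactly $\pi(i)$. Its non-zero part is $\mathbf t_i$, and $t_r$ is the weight of node $r$.

**Definition 1.** An aligned $\mathbf T$ is an *abstraction* if there are a model $\mathbf Y=\tilde{\mathbf A}^T\mathbf Y+\tilde{\mathbf U}$ without loops and a surjective map $\tilde{\mathbf u}=\mathbf S^T\mathbf u$ with the following property. For every $\mathbf u$ and every set $\Theta$ of clusters, the interventions $\mathbf X_{\pi(i)}\leftarrow\mathbf v_i$ and $Y_i\leftarrow\mathbf t_i^T\mathbf v_i$, $i\in\Theta$, leave both models uniquely solvable, with $\mathbf Y=\mathbf T^T\mathbf X$.

In the terminology of Anonymous (2026), these are marginalization-free constructive abstractions. The following three notions are also theirs.

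- An abstraction is *$\mathbf T$-faithful* if $(\mathbf{AT})_{rj}\neq0$ whenever $r$ has an edge into $\pi(j)$.
- *All-In* holds if, for each edge $i\to j$ of $\mathcal G_\pi$, every node of $\pi(i)$ has an edge into $\pi(j)$.
- *One-Child* holds if every $c_i\le1$.

## 3 LINEAR ABSTRACTIONS

We rewrite the abstraction equations on a product of simplices and then give a graphical condition for their solvability. All proofs are in Appendix A.

### 3.1 Problem Setup

Let $\mathcal A$ be the set of non-negative matrices with graph $\mathcal G$ and spectral radius $\rho(\mathbf A)<1$. Put
$$\mathbf s_j=(\mathbf I-\mathbf A_{jj})^{-1}\mathbf t_j,\qquad \mathbf M_{ij}=\mathbf A_{ij}(\mathbf I-\mathbf A_{jj})^{-1}.$$
The next criterion is due to Massidda et al. (2024) for acyclic models and to Anonymous (2026) for $\mathcal A$.

**Lemma 1.** *Suppose all principal minors of $\mathbf I-\mathbf A$ are non-zero, as they are for $\mathbf A\in\mathcal A$. An aligned $\mathbf T$ is an abstraction if and only if there are scalars $\tilde a_{ij}$ with*
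$$\mathbf M_{ij}\mathbf t_j=\tilde a_{ij}\mathbf t_i\qquad(i\ne j).\tag{1}$$

Rescaling a column of $\mathbf T$ only changes the units of a high-level variable. We therefore study the set of normalized *positive abstractions*
$$Z(\mathbf A)=\{\mathbf T:\ \mathbf t_i>0,\ \mathbf 1^T\mathbf t_i=1\text{ for all }i,\text{ and (1) holds for some }\tilde{\mathbf A}\}.$$
For $\mathbf A\in\mathcal A$, each of these is $\mathbf T$-faithful. All-In is necessary for $Z(\mathbf A)\neq\emptyset$: along an edge $i\to j$, the vector $\mathbf A_{ij}\mathbf s_j$ is non-zero, so (1) makes all its entries non-zero. Counting unknowns and equations gives the expected dimension
$$\kappa=\sum_{i=1}^k(n_i-1)(1-c_i).$$

### 3.2 An Algebraic Characterization

Assume All-In. Give each node $r$ a formal *exit* $o_r$, and call edges and exits *arcs*. We partition the arcs into *bundles*:

- the *home bundle* of $r$ consists of $o_r$ and the internal edges leaving $r$;
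- for each child $j$ of the cluster of $r$, the *cross bundle* $(r,j)$ consists of the edges from $r$ into $\pi(j)$.

**Definition 2.** A *balanced flow* assigns a real number $\lambda_e$ to each arc so that:

1. at each node, the totals on incoming and outgoing edges agree;
2. the total on each block is zero;
3. $\lambda_{o_r}$ equals the total on the cross edges leaving $r$.

Let $\Lambda$ be the space of balanced flows and $\operatorname{pr}$ the orthogonal projection onto it. Let $\Delta$ be the set of positive vectors on the arcs that sum to one on each bundle. Write $d=\dim\Lambda$ and $D=\dim\Delta$. Let $\mathbf a$ list the weights of $\mathbf A$, with value $1$ on exits, and define
$$g(\mathbf w)=\operatorname{pr}(\log\mathbf w)\quad(\mathbf w\in\Delta),\qquad b(\mathbf A)=\operatorname{pr}(\log\mathbf a).$$

**Lemma 2.** *Assume All-In.*

*(a) The integer $\ell=\kappa-D+d$ is non-negative. For $\mathbf A\in\mathcal A$, the set $Z(\mathbf A)$ is homeomorphic to $g^{-1}(b(\mathbf A))\times\mathbb R^\ell$.*

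*(b) The set $\mathcal B=b(\mathcal A)$ is open and convex in $\Lambda$ and contains $g(\Delta)$. If $\lambda\in\Lambda$ is non-zero on a cross edge, then $\langle\lambda,\cdot\rangle$ is unbounded above on $\mathcal B$.*

### 3.3 An Exact Graphical Condition

Under a flow $\lambda$, a bundle is *negative* if $\lambda<0$ on all its arcs, *non-negative* if $\lambda\ge0$ on all its arcs, and *mixed* otherwise. A *conflict* is a balanced flow that is non-zero on some cross edge and has no mixed bundle.

**The No-Conflict condition:** *$(\mathcal G,\pi)$ has no conflict.*

The condition involves no weights, and Appendix B illustrates it. Below, $\chi_c$ is the Euler characteristic with compact supports, which for a finite set is its number of points.

**Theorem 3.** *Let $\mathcal G$ be any directed graph and let $\pi$ satisfy All-In. The following are equivalent.*

*(i) No-Conflict holds.*

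*(ii) For every $\mathbf A\in\mathcal A$, the set $Z(\mathbf A)$ is a non-empty connected manifold of dimension $\kappa$, without boundary, with the homology of a point.*

*(iii) The number $\chi_c(Z(\mathbf A))$ is the same for all $\mathbf A\in\mathcal A$.*

In particular, every model has exactly one normalized positive abstraction if and only if All-In and No-Conflict hold and $\kappa=0$.

For many cluster graphs, existence alone already forces No-Conflict. Equation (1) is automatic when $n_i=1$, so we define the *reduced graph* $\mathcal G_\pi^\circ$ by deleting from $\mathcal G_\pi$ the edges that leave singleton clusters. A *bridge* is an edge on no undirected cycle, where two opposite edges count as a cycle.

**Theorem 4.** *Suppose that (a) every edge of $\mathcal G_\pi^\circ$ is a bridge or lies on a directed cycle of $\mathcal G_\pi^\circ$, or that (b) $\mathcal G_\pi$ has no sink with more than one node. Then every $\mathbf A\in\mathcal A$ has a positive abstraction if and only if All-In and No-Conflict hold.*

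The next result determines exactly how much feedback the One-Child guarantee can tolerate.

**Corollary 5.** *Suppose All-In holds and every non-singleton cluster has at most one child. Then the following are equivalent:*

- *every $\mathbf A\in\mathcal A$ has a positive abstraction;*
- *No-Conflict holds;*
- *for each directed cycle of $\mathcal G_\pi^\circ$, the union of its clusters contains only one strongly connected component of $\mathcal G$ that contains a cross edge.*

*If $\mathcal G$ is strongly connected and $k\ge2$, the two hypotheses of this corollary are themselves necessary and sufficient for every $\mathbf A\in\mathcal A$ to have a positive abstraction. The normalized abstraction is then unique.*

When $\mathcal G_\pi$ is acyclic, the third statement is vacuous. So the hypotheses of Anonymous (2026, Theorem 8) imply No-Conflict. They also make $\mathcal G_\pi$ a forest, and on forests we can allow weights of either sign.

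**Corollary 6.** *Suppose All-In and No-Conflict hold and $\mathcal G_\pi^\circ$ has no undirected cycle. There is a rational function $\mathbf T(\mathbf A)$ that is a $\mathbf T$-faithful abstraction for every real $\mathbf A$ with graph $\mathcal G$ outside the zero set of a non-zero polynomial.*

Here genericity takes the place of the faithfulness assumption in the earlier theorem. The forest hypothesis cannot simply be dropped (Appendix B.2).

## 4 LEARNING ABSTRACTIONS

### 4.1 Learning $\mathbf T$

Take $\log t_r$ and $\log\tilde a_{ij}$ as unconstrained parameters, and minimize
$$\Phi=\frac12\sum_{i\to j}\sum_{r\in\pi(i)}y_{rj}^2,\qquad y_{rj}=\log\frac{(\mathbf M_{ij}\mathbf t_j)_r}{\tilde a_{ij}t_r}.$$
This is a logarithmic version of the collinearity objective of Anonymous (2026).

**Proposition 7.** *Under All-In and No-Conflict, for every $\mathbf A\in\mathcal A$, the function $\Phi$ attains the value zero, and it vanishes at every stationary point.*

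Any optimizer that converges to a stationary point therefore returns an exact, $\mathbf T$-faithful abstraction.

### 4.2 Testing $\pi$

**Bundle Elimination.** Start with no bundle cleared. Clear a bundle whenever no balanced flow is at most $-1$ on all its arcs and non-negative on all cleared bundles. Each such check is a linear program. When no further bundle can be cleared, accept if all cross bundles are cleared.

**Proposition 8.** *On All-In partitions, Bundle Elimination runs in polynomial time and accepts only if No-Conflict holds. It accepts whenever $\mathcal G$ is acyclic and One-Child holds. It also accepts, for any number of children, whenever each cross bundle contains an edge whose head meets no other edge.*

**Theorem 9.** *Even for acyclic $\mathcal G$:*

*(a) deciding No-Conflict is coNP-complete, already for $k=3$;*

*(b) deciding whether every $\mathbf A\in\mathcal A$ has a positive abstraction is both coNP-hard and NP-hard.*

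By (b), unless NP = coNP, no efficiently checkable obstruction or certificate characterizes guaranteed existence on all graphs. A criterion of our kind must therefore strengthen the conclusion, as Theorem 3 does, or restrict the graphs, as Theorem 4 does.

## 5 DISCUSSION

Branching and feedback between clusters are compatible with a guarantee of exact abstraction, and No-Conflict identifies when the guarantee holds in the strong form of Theorem 3. Outside the classes of Theorem 4, abstractions may always exist despite a conflict (Appendix B.3). We have not treated marginalized variables, and our result for signed weights is limited to forests. Finding an informative partition that satisfies No-Conflict remains open.

## A MATHEMATICAL PROOFS

We use two standard topological facts. Weakly contractible spaces are understood to be non-empty.

**Fact S.** *If $\Omega\subseteq B\times F$ is open and every fibre of the projection $\Omega\to B$ is weakly contractible, then this projection is a weak homotopy equivalence.*

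Openness makes the projection a Serre microfibration. A Serre microfibration with weakly contractible fibres is a Serre fibration (Weiss, 2005, Lemma 2.2), and the long exact homotopy sequence gives the claim.

**Fact E** (van den Dries, 1998, Chapter 4; Bochnak et al., 1998, Chapter 11). *On semialgebraic sets, $\chi_c$ is additive over disjoint unions. If all fibres of a semialgebraic map $Y\to B$ have $\chi_c=c$, then $\chi_c(Y)=c\,\chi_c(B)$. On locally compact semialgebraic sets it is a homeomorphism invariant. It equals $(-1)^m$ on $\mathbb R^m$ and $1$ on non-empty compact convex sets.*

### A.1 Proof of Lemma 1

Multiplying the structural equations of an unintervened cluster $j$ by $\mathbf s_j^T$ gives
$$\mathbf t_j^T\mathbf X_{\pi(j)}=\sum_{i\ne j}(\mathbf M_{ij}\mathbf t_j)^T\mathbf X_{\pi(i)}+\mathbf s_j^T\mathbf U_{\pi(j)}.\tag{2}$$
If $\mathbf T$ is an abstraction, intervene on all clusters except $j$. Comparing the coefficients of $\mathbf v_i$ gives (1).

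Conversely, assume (1), and let column $j$ of $\mathbf S$ be $\mathbf s_j$ padded with zeros. Then $\mathbf S$ has rank $k$, and (2) is the high-level equation for $Y_j$. The identity $(\mathbf I-\mathbf A)\mathbf S=\mathbf T(\mathbf I-\tilde{\mathbf A})$ holds after restriction to any set of clusters, and its left side is then injective. So every intervened high-level model is uniquely solvable.

For $\mathbf A\in\mathcal A$, all principal submatrices have spectral radius below one, which gives the hypothesis on minors. □

### A.2 Proof of Lemma 2

(a) Regard $\mathbf s$, $\mathbf t$ and the $\tilde a_{ij}$ on edges of $\mathcal G_\pi$ as positive unknowns. Define *shares*
$$w_{o_r}=\frac{t_r}{s_r},\qquad w_{rq}=\frac{a_{rq}s_q}{s_r}\ \text{ (internal)},\qquad w_{rq}=\frac{a_{rq}s_q}{\tilde a_{ij}t_r}\ \text{ (in block }(i,j)).\tag{3}$$
The equations $\mathbf s_i=\mathbf t_i+\mathbf A_{ii}\mathbf s_i$ and (1) say exactly that $\mathbf w\in\Delta$.

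With $\mathbf x=\log(\mathbf s,\mathbf t,\tilde a)$, equation (3) reads $\log\mathbf w=\log\mathbf a+\mathbf L\mathbf x$ for a fixed matrix $\mathbf L$. In $\langle\lambda,\mathbf{Lx}\rangle$:

- the coefficient of $\log\tilde a_{ij}$ is minus the total on block $(i,j)$;
- the coefficient of $\log t_r$ is $\lambda_{o_r}$ minus the cross outflow of $r$;
- the coefficient of $\log s_r$ is the inflow of $r$ minus the total on its home bundle.

Hence $\operatorname{im}\mathbf L=\Lambda^\perp$. A linear right inverse of $\mathbf L$ on its image now identifies the set of solutions $\mathbf x$ with $g^{-1}(b(\mathbf A))\times\ker\mathbf L$.

Rescaling the columns of $\mathbf T$ translates $\mathbf x$ along a $k$-dimensional subspace of $\ker\mathbf L$, and the quotient is $Z(\mathbf A)$. If there are $N$ arcs, then $D=N-p-\sum_i n_ic_i$. The remaining Euclidean factor has dimension
$$\dim\ker\mathbf L-k=2p+\sum_ic_i-(N-d)-k=\kappa-D+d.$$

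(b) Let $\mathcal A'\supseteq\mathcal A$ consist of the non-negative matrices with graph $\mathcal G$ and all $\rho(\mathbf A_{ii})<1$. Multiplying all cross weights by a small constant moves such a matrix into $\mathcal A$. This leaves $b$ unchanged, because block totals vanish. So $\mathcal B=b(\mathcal A')$.

The condition $\rho(\mathbf A_{ii})<1$ holds exactly when some vector $\sigma$ satisfies
$$\sum_{r\to q\text{ internal}}\exp(\log a_{rq}+\sigma_q-\sigma_r)<1\qquad(r\in\pi(i)).$$
In logarithmic coordinates, $\mathcal A'$ is thus the projection of an open convex set, and its cross coordinates are unrestricted. A balanced flow that vanishes on all edges is zero, so $\operatorname{pr}$ maps the edge coordinates onto $\Lambda$. This proves openness, convexity and unboundedness.

Given $\mathbf w\in\Delta$, take $\mathbf s=\mathbf 1$, $\tilde a_{ij}=1$ and $t_r=w_{o_r}$, and define $\mathbf A$ by (3). Each $\mathbf A_{ii}$ has row sums below one. So $\mathbf A\in\mathcal A'$ and $g(\mathbf w)=b(\mathbf A)$. □

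### A.3 Proof of Theorem 3

**(i) ⇒ (ii).** Fix $\mathbf A\in\mathcal A$, and put $b=b(\mathbf A)$ and $W=g^{-1}(b)$. By Lemma 2, it suffices to show that $W$ is a manifold of dimension $D-d$ with the homology of a point. If $d=0$, then $W=\Delta$, so assume $d\ge1$.

*Step 1: $g$ is a submersion.* Suppose $\lambda\in\Lambda$ is orthogonal to the image of the derivative at $\mathbf w$. Then $\lambda_e/w_e$ is constant on each bundle, so no bundle is mixed. By No-Conflict, $\lambda$ vanishes on cross edges, and hence on exits. Every bundle contains a cross edge or an exit, so $\lambda=0$.

*Step 2: for each non-zero $\lambda\in\Lambda$, the following set is weakly contractible:*
$$\Delta_\lambda=\{\mathbf w\in\Delta:\langle\lambda,\log\mathbf w-\log\mathbf a\rangle>0\}.$$

Suppose first that some bundle is mixed. Split it into the non-empty sets $I_-$, where $\lambda<0$, and $I_+$, where $\lambda\ge0$. Let $\zeta$ be the total share of $I_-$, and normalize the shares within $I_-$ and $I_+$ separately. This identifies $\Delta$ with $(0,1)\times\Delta'$, where $\Delta'$ is a product of open simplices. In these coordinates,
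$$\langle\lambda,\log\mathbf w\rangle=\Big(\sum_{I_-}\lambda_e\Big)\log\zeta+\Big(\sum_{I_+}\lambda_e\Big)\log(1-\zeta)+h(\mathbf w')$$
for a function $h$ on $\Delta'$. The right side decreases strictly in $\zeta$ and tends to $+\infty$ as $\zeta\to0$. The fibres of $\Delta_\lambda\to\Delta'$ are therefore non-empty intervals, and Fact S applies.

Suppose instead that no bundle is mixed. As in Step 1, $\lambda$ vanishes on cross edges and exits. No bundle is then negative, so $\lambda\ge0$ and $\Delta_\lambda$ is convex. To find a point in it, choose $\eta>1$ with all $\rho(\eta\mathbf A_{ii})<1$, and put $\mathbf z_i=(\mathbf I-\eta\mathbf A_{ii})^{-1}\mathbf 1$. Take $w_{o_r}=1/z_r$, take $w_{rq}=\eta a_{rq}z_q/z_r$ on internal edges, and choose any cross shares. Then $\mathbf w\in\Delta$, and conservation of flow gives
$$\langle\lambda,\log\mathbf w-\log\mathbf a\rangle=(\log\eta)\sum_e\lambda_e>0.$$

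*Step 3: the complement of $W$ is weakly equivalent to a sphere.* Let $\mathbb S^{d-1}$ be the unit sphere of $\Lambda$, and consider the open set
$$\Omega=\{(\lambda,\mathbf w)\in\mathbb S^{d-1}\times(\Delta\setminus W):\langle\lambda,g(\mathbf w)-b\rangle>0\}.$$
Its fibre over $\lambda$ is $\Delta_\lambda$, and its fibre over $\mathbf w$ is an open hemisphere. By Fact S, both projections are weak equivalences. So $\Delta\setminus W$ has the homology of $\mathbb S^{d-1}$. Since $\Delta$ is contractible, $W$ is non-empty.

*Step 4: homology.* By Step 1, $W$ is a submanifold of codimension $d$, closed in $\Delta$, with trivial normal bundle. The Thom isomorphism and the exact sequence of the pair give
$$H_m(W)\cong H_{m+d}(\Delta,\Delta\setminus W)\cong\tilde H_{m+d-1}(\mathbb S^{d-1}).$$
This group is $\mathbb Z$ for $m=0$ and zero otherwise.

**(ii) ⇒ (iii).** Poincaré duality gives $\chi_c(Z(\mathbf A))=(-1)^\kappa$.

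**(iii) ⇒ (i).** Suppose there is a conflict $\lambda$. Balanced flows with a given sign pattern are defined by rational linear constraints, so we may take $\lambda$ integral. Choose a basis $\lambda^1,\dots,\lambda^d$ of $\Lambda$ made of integer vectors. In the coordinates $\exp\langle\lambda^m,\cdot\rangle$ on $\Lambda$, the maps $g$ and $b$ are monomial, and all sets below are semialgebraic.

By (iii) and Lemma 2, all fibres of $g:\Delta\to\mathcal B$ have the same value $c$ of $\chi_c$. A non-empty open convex subset of $\Lambda$ is homeomorphic to $\mathbb R^d$, so Fact E gives $(-1)^D=c(-1)^d$.

Put $f(\mathbf w)=\langle\lambda,\log\mathbf w\rangle=\langle\lambda,g(\mathbf w)\rangle$. By Lemma 2(b), for every real $\theta$ the set $\{b\in\mathcal B:\langle\lambda,b\rangle>\theta\}$ is non-empty, open and convex. Its preimage $\{f>\theta\}$ therefore has $\chi_c=c(-1)^d=\chi_c(\Delta)$. By additivity,
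$$\chi_c(\{f\le\theta\})=0\qquad\text{for all }\theta.\tag{4}$$

No bundle is mixed, so we can write $\Delta=\Delta_-\times\Delta_+$ and $f=f_-+f_+$, separating negative from non-negative bundles. An empty product is a point. We have $f_+\le0$. The function $f_-$ is convex and has compact sublevel sets, because each of its terms $\lambda_e\log w_e$ is non-negative and tends to $+\infty$ as $w_e\to0$.

Take $\theta\ge\min f_-$. The fibre of $\{f\le\theta\}$ over any $\mathbf w_+\in\Delta_+$ is $\{f_-\le\theta-f_+(\mathbf w_+)\}$, which is non-empty, compact and convex. Fact E gives $\chi_c(\{f\le\theta\})=\chi_c(\Delta_+)=\pm1$, contradicting (4). □

### A.4 Proof of Theorem 4

Sufficiency follows from Theorem 3. Assume that $Z(\mathbf A)\ne\emptyset$ for all $\mathbf A\in\mathcal A$. Then All-In holds. By Lemma 2, the smooth map $g$ covers an open subset of $\Lambda$. Sard's theorem gives $D\ge d$, and hence
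$$\kappa\ge0.\tag{5}$$

In case (b), every term of $\kappa$ is non-positive, so each non-singleton cluster has exactly one child. When all out-degrees are at most one, every undirected cycle is directed. Thus (a) holds. We now assume (a) and verify Theorem 3(iii).

*Step 1: the cycles are disjoint.* Let $K$ be a strongly connected component of $\mathcal G_\pi^\circ$ with at least two clusters. None of them is a singleton. Any admissible weights on the subgraph of $\mathcal G$ induced by these clusters extend to an element of $\mathcal A$, by choosing the other weights small. So (5) applies to that subgraph, and each cluster has exactly one child within $K$. Thus $K$ is a directed cycle. By (a), all edges outside such cycles are bridges.

*Step 2: the equations become linear.* Let $\mathbf B_K$ be the product of the $\mathbf M_{ij}$ around $K$. In a positive solution of (1), the product of the $\tilde a_{ij}$ around $K$ is an eigenvalue of $\mathbf B_K$ with a positive eigenvector. It therefore equals $\rho(\mathbf B_K)$.

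Put $\beta_{ij}=\rho(\mathbf B_K)^{1/|K|}$ on the edges of $K$, and $\beta_{ij}=1$ on bridges. Rescaling each $\mathbf t_i$ by $\gamma_i>0$ replaces $\tilde a_{ij}$ by $\tilde a_{ij}\gamma_j/\gamma_i$. The cycles $K$ are the only undirected cycles, so every positive abstraction can be rescaled to satisfy
$$\mathbf M_{ij}\mathbf t_j=\beta_{ij}\mathbf t_i\qquad(i\to j\text{ in }\mathcal G_\pi^\circ).\tag{6}$$
The rescaling is determined, continuously, by one free scalar on each of the $m$ connected components of $\mathcal G_\pi^\circ$. Hence $Z(\mathbf A)\times\mathbb R^m$ is homeomorphic to the set of positive solutions of (6). This is a non-empty open convex subset of the solution space of (6). It remains to show that the dimension of that space does not depend on $\mathbf A$.

*Step 3: the dimension is constant.* Let $V\subseteq\mathbb R^p$ be defined by the cycle equations in (6). The matrix $\mathbf B_K/\rho(\mathbf B_K)$ has a positive fixed vector, so it is diagonally similar to a stochastic matrix. The dimension of its fixed space is the number of closed communicating classes of that Markov chain, which depends only on $(\mathcal G,\pi)$. So $\dim V$ is constant.

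The scalar bridge equations are linearly independent on $V$. Otherwise, some combination
$$\sum_{r,j}\mu_{rj}\big((\mathbf A_{ij}\mathbf s_j)_r-t_r\big)$$
vanishes on $V$, with a coefficient $\mu_{rj}\ne0$. Increase one weight $a_{rq}$ in the bundle $(r,j)$ by a small $\epsilon>0$. This leaves $V$ and $\beta$ unchanged, while the combination becomes $\mu_{rj}\epsilon s_q$ on $V$. That is non-zero whenever $\mathbf t>0$, so the new model has no positive abstraction, a contradiction. □

### A.5 Proof of Corollary 5

Theorem 4(a) gives the equivalence of the first two statements. No edge leaves the union of the clusters on a directed cycle of $\mathcal G_\pi^\circ$, so this union is a union of strongly connected components of $\mathcal G$.

Let $\lambda$ be a conflict. A cross bundle of a singleton cluster is a whole block and is not mixed, so it carries zero flow. Nodes in singleton or sink clusters thus have zero exit flow and only non-negative bundles. At every other node, the exit flow is the total on the only cross bundle. Its two bundles are therefore both negative or both non-negative.

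Let $R$ be the set of nodes with negative bundles. Edges leaving $R$ carry negative flow, and edges entering $R$ carry non-negative flow. By conservation, no edge leaves $R$ and no flow enters it. So $\lambda$ splits into a negative circulation inside $R$ and a non-negative circulation outside it.

Some block $(i,j)$ contains flows of both signs. Each of the two corresponding edges lies on a directed cycle in the support of its circulation. Both cycles project onto the unique directed cycle of $\mathcal G_\pi^\circ$ through $i$. They belong to different strongly connected components, since no edge leaves $R$. So the third statement fails.

Conversely, suppose two components containing cross edges lie over a cycle $K$. Choose a component $R$ over $K$ that no edge leaves. By All-In, every node of $R$ has a cross edge. Take a circulation $\lambda^-$ that is negative on all edges of $R$ and zero elsewhere. Take the unit flow $\lambda^+$ on a directed cycle through a cross edge in another component over $K$. By conservation, each of these flows has equal totals on all blocks of $K$. For a suitable $c>0$, the flow $\lambda^-+c\lambda^+$ is balanced, and it is a conflict.

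Finally, let $\mathcal G$ be strongly connected and $k\ge2$. There are no sinks, so (5) shows that the hypothesis on children is necessary. Under the two hypotheses, the third statement holds and $\kappa=0$. Theorem 3 gives existence and uniqueness. □

### A.6 Proof of Corollary 6

Fix $\mathbf A_0\in\mathcal A$. By Theorem 3 and Appendix A.4, system (6), with all $\beta_{ij}=1$, has independent rows at $\mathbf A_0$ and a positive solution $\mathbf t^0$. Choose a non-zero maximal minor, and fix the coordinates outside it at their values in $\mathbf t^0$. Cramer's rule gives a rational solution $\mathbf t(\mathbf A)$ with $\mathbf t(\mathbf A_0)=\mathbf t^0$.

Consider the chosen minor, the principal minors of $\mathbf I-\mathbf A$, the entries $t_r(\mathbf A)$, and the entries $(\mathbf{AT})_{rj}$ required for $\mathbf T$-faithfulness. These finitely many rational functions are non-zero at $\mathbf A_0$. They are therefore all defined and non-zero outside the zero set of one non-zero polynomial. There Lemma 1 applies, since (1) is automatic for singleton clusters. □

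### A.7 Proof of Proposition 7

Theorem 3 shows that zero is attained. At a stationary point, define for $q\in\pi(j)$
$$h_q=\sum_{i\to j}\sum_{r\in\pi(i)}\frac{y_{rj}a_{rq}}{(\mathbf A_{ij}\mathbf s_j)_r},\qquad \boldsymbol\nu_j=(\mathbf I-\mathbf A_{jj}^T)^{-1}\mathbf h_j.$$
Put $\lambda_{rq}=y_{rj}a_{rq}s_q/(\mathbf A_{ij}\mathbf s_j)_r$ on cross edges, $\lambda_{rq}=\nu_ra_{rq}s_q$ on internal edges, and $\lambda_{o_r}=\nu_rt_r$. The inflow of $q$ and the total on its home bundle both equal $\nu_qs_q$. The total on the cross bundle $(r,j)$ is $y_{rj}$.

Stationarity in $\log t_r$ gives $\nu_rt_r=\sum_jy_{rj}$. Stationarity in $\log\tilde a_{ij}$ gives $\sum_{r\in\pi(i)}y_{rj}=0$. So $\lambda$ is a balanced flow. Its sign is constant on each bundle, and No-Conflict forces every $y_{rj}=0$. □

### A.8 Proof of Proposition 8

The number of linear programs is at most quadratic in the number of bundles. By induction and rescaling, a conflict is non-negative on every cleared bundle. A conflict has a negative cross bundle, since its block totals vanish. So acceptance excludes conflicts.

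Let $\mathcal G$ be acyclic and assume One-Child. Consider the balanced flows that are non-negative on all bundles cleared at termination. We show, in topological order, that each node has its bundles cleared and that all these flows vanish on them. By induction, node $r$ has zero inflow, so its home bundle has total zero. That bundle must then have been cleared, and so carries zero flow. The only cross bundle of $r$, if there is one, now has total zero, and the same argument applies to it.

For the last claim, an edge whose head meets no other edge carries zero flow by conservation. Its bundle is cleared at once. □

### A.9 Proof of Theorem 9

(a) A conflict is certified by its set of negative bundles, which must include a cross bundle. A linear program checks the certificate, so the problem is in coNP.

For hardness we reduce from not-all-equal 3-SAT (Schaefer, 1978), in the spirit of the hardness of sign-solvability (Klee et al., 1984). Form a family of sets of literals consisting of the clauses, the pairs $\{\xi,\bar\xi\}$, and the triples $\{\xi,\bar\xi,\xi'\}$ for all ordered pairs of distinct variables. Cluster 1 has a node for each literal. Clusters 2 and 3 each have a node for each set. Join each literal to both copies of every set containing it.

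All-In holds, and a positive abstraction exists exactly when $\mathbf A_{12}\mathbf t_2=\mathbf A_{13}\mathbf t_3$ has a positive solution. By Stiemke's alternative, this fails exactly when some $\mathbf y$ satisfies
$$\mathbf y^T\mathbf A_{12}\ge0\ge\mathbf y^T\mathbf A_{13},\quad\text{with the two products not both zero.}\tag{7}$$

A not-all-equal assignment, written as a $\pm1$ vector on the literals, takes both signs on every set. We can then choose positive weights that make (7) strict.

Conversely, (7) forces $\mathbf y$ to vanish or to take both signs on each set. As $\mathbf y\ne0$, the pairs and triples force all its entries to be non-zero, with opposite signs on complementary literals. Its signs form a not-all-equal assignment.

Thus every model has a positive abstraction exactly when no such assignment exists. By Theorem 4(a), this is also equivalent to No-Conflict.

(b) The reduction above proves coNP-hardness. For NP-hardness we use a gadget attached to a sink cluster with no internal edges and aggregation weights $\mathbf x$.

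Given non-empty subsets $(P_1,P_2,Q_1,Q_2)$ of the sink, add clusters $\{u_1,u_2\}$ and $\{v_1,v_2\}$. For $l=1,2$, add the edge $u_l\to v_l$, edges from $v_l$ to all of $P_l$, and edges from $u_l$ to all of $Q_l$. For $\mathbf x>0$, the equations (1) of the gadget are solvable exactly when
$$\varphi_1(\mathbf x)\psi_2(\mathbf x)=\varphi_2(\mathbf x)\psi_1(\mathbf x),\tag{8}$$
where $\varphi_l=a_{u_lv_l}\sum_{q\in P_l}a_{v_lq}x_q$ and $\psi_l=\sum_{q\in Q_l}a_{u_lq}x_q$. The weights of the two new clusters are then determined up to scale. The graph is acyclic, so the coefficients of these forms are arbitrary positive numbers.

Given a 3-SAT formula, let the sink contain a node $z$, a node for each literal, and a node $z_C$ for each clause $C$. Attach the gadget $(\{\xi\},\{z\},\{z\},\{\bar\xi\})$ for each variable and $(C,\{z,z_C\},\{z\},\{z\})$ for each clause. After scaling to $x_z=1$, the equations are
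$$x_\xi x_{\bar\xi}=\gamma_\xi,\qquad \sum_{q\in C}\gamma_{Cq}x_q=1+\gamma_Cx_{z_C},$$
with arbitrary positive coefficients $\gamma$.

If the formula is satisfiable, give the true literals sufficiently large values and solve for the remaining coordinates. This yields a positive solution for any coefficients.

Conversely, take a positive solution for $\gamma_\xi=1$ and $\gamma_{Cq}=1/3$. Each clause contains a literal with $x_q>1$, and no two complementary literals both exceed $1$. Setting these literals to true satisfies the formula. □

## B EXAMPLES

### B.1 Example 1: A Small Conflict

Take clusters $\{1,2\},\{3\},\{4\}$ with all four edges from $\{1,2\}$ to $\{3,4\}$. Anonymous (2026) observe that an abstraction requires $a_{13}a_{24}=a_{14}a_{23}$. The exponents of this identity form a conflict: $+1$ on $1\to3$ and $2\to4$, and $-1$ on the other two edges.

### B.2 Example 2: Two Children and the Role of Signs

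Take the gadget $(\{1\},\{2\},\{1,2\},\{1,2\})$ of Appendix A.9 on a sink with two nodes. It violates One-Child. Equation (8) says that $\mathbf x$ is an eigenvector of a $2\times2$ matrix whose rows are rescalings of $\psi_1$ and $\psi_2$. For positive weights, Perron's theorem gives exactly one normalized positive solution, so No-Conflict holds by Theorem 3. For signed weights, the matrix has non-real eigenvalues on a non-empty open set, where no aligned abstraction exists.

### B.3 Example 3: Existence Despite a Conflict

Take the gadget $(\{1,2\},\{1,3\},\{2,4\},\{3,4\})$ on a sink with four nodes. As $N\to\infty$, the ratio $\varphi_1\psi_2/(\varphi_2\psi_1)$ tends to $\infty$ along $(N,1,N,1)$ and to $0$ along $(N,N,1,1)$. So (8) has a positive solution for all positive weights.

There is nevertheless a conflict. Put $+2$ on $u_1\to v_1$ and $-2$ on $u_2\to v_2$. Put $+1$ on the edges from $v_1$ and $u_2$ into the sink, and $-1$ on those from $v_2$ and $u_1$.
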